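# The Price of Causality for Networked Distributed Energy Resources with Ramp and Energy Limits

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper studies how much regulation capacity a microgrid loses by dispatching its distributed energy resources (DERs) without knowing future signals. We consider lossless networks with box constraints on the line flows; this model is exact for radial networks with fixed voltage magnitudes, and omits the cycle constraints of meshed ones. The DERs have power, ramp, and energy limits, and all limits are constant and symmetric. The band of a DER is the interval from its ramp time to its duration, which we assume is nonempty. Let $\nu$ be the largest number of pairwise disjoint bands, and $q$ the number of buses with uncertain injections. We construct a causal linear time-invariant control law that follows every signal a clairvoyant operator could follow, once the signal is scaled down by $O(\nu\log 2q)$. This factor does not depend on the network size, the ratings, or the contract length, and $\nu\le2$ for any mix of energy-limited batteries and ramp-limited generators. We prove that the factor has the optimal worst-case order among linear time-invariant laws, and among all causal laws when either $\nu$ or $q$ is bounded.**

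***Index Terms*—Microgrids, frequency regulation, ramp limits, energy storage, price of causality.**

## I. Introduction

A grid-connected microgrid that sells frequency regulation must divide the signal of the independent system operator (ISO) among its DERs without overloading its lines. The authors in [1] formulate this task as a network flow problem, replace its non-convex cycle constraints by box constraints, and solve the result with distributed sliding mode laws. Their DERs have no ramp or energy limits, so each regulation interval can be treated separately. For most generators and batteries, however, the present set-point restricts later ones. The focus of this paper is the capacity that is then lost because the signal is not known in advance.

This loss has been studied for several kinds of resources. The authors in [2] show that causal scheduling cannot use all the flexibility of deferrable loads, and those in [3] derive the resulting trade-offs between charge rate, discharge rate, and volume. In [4], the authors define the price of causality as a ratio of procurement costs, and compute it for a class of battery fleets. These works do not model a network. The authors in [5] analyze storage control on one- and two-dimensional grids with random injections. For the related problem of packet buffering on paths and trees, logarithmic bounds are given in [6].

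For networks with ramp limits, the authors in [7] show that a commitment can be feasible for every scenario separately and still fail in real time. They use affine dispatch policies instead; see also [8], [9]. In general robust linear programs, such policies can lose a polynomial factor [10]. The authors in [11] propose dividing a regulation signal among resources with band-pass filters.

To our knowledge, no published result bounds the loss on an arbitrary network with both ramp and energy limits, uniformly in the ratings and the contract length. In this paper, we obtain such a bound for the box-constrained flow model of [1], with constant symmetric limits and lossless storage. We follow three steps. We first split the signal into dyadic time scales with causal filters. We then assign a static routing to each scale, and show that performance depends on how much the routing changes between scales. Finally, we construct routings that change little in total, however many scales there are.

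Our contributions are as follows, with $\nu$ and $q$ as in the abstract. First, we give a linear program whose solution defines a causal linear time-invariant (LTI) law within a factor $O(\nu\log 2q)$ of clairvoyant scheduling. Second, we show that this law yields a regulation offer within the same factor of the best one, for every set of admissible signals. Third, we construct radial networks on which every LTI law loses $\Omega(\nu\log 2q)$, and others on which every causal law loses $\Omega(\nu+\log q)$. We do not determine the exact order for nonlinear laws when both parameters are large.

Several of our tools come from other areas. The reduction from congestion to average stretch is Räcke's [12], and its version with terminals appears in [13]. The random centers are those of [14], [15]. Our selection of DERs resembles the discretization of concave functions in interpolation theory [16], and our first lower bound adapts the hiding argument of [17]. The new step is to control the total change of the routing as DERs become useful and then cease to be useful across time scales.

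Section II introduces the model, and Section III states the problem. Section IV presents the control laws. Sections V and VI give the upper and lower bounds, and Section VII concludes. The proofs are collected in the Appendix.

## II. Preliminaries

We describe in turn the network, the DERs, and the information available to the controllers.

### A. Physical Layer Model

Let $\mathcal G(\mathcal N,\mathcal E)$ be a connected graph of buses and lines, with node-to-edge incidence matrix $M$. Let $\mathcal D$ be a nonempty set of DERs, with DER $j$ located at bus $v_j$. A contract consists of the slots $k=1,\dots,K$, one for each update of the regulation signal. All variables are deviations from a nominal schedule, and vanish for $k\le0$.

A *port* is a bus whose withdrawal is uncertain, such as a tie-line bus or a bus with a fluctuating load. There are $q\ge1$ ports. A *signal* is a sequence of withdrawals $d[k]\in\mathbb R^{\mathcal N}$ that vanish outside the ports. The DER outputs $g_j[k]$ and line flows $f[k]$ must satisfy

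$$\sum_{j\in\mathcal D}g_j[k]\,\chi_{v_j}-Mf[k]=d[k],\qquad |f_e[k]|\le P_e\quad\forall e\in\mathcal E, \tag{1}$$

where $\chi_v$ is the indicator vector of bus $v$, and $P_e>0$.

On a lossless radial network with fixed voltage magnitudes, (1) is exact. If the line limits keep the total flows below the static transfer limits, the phase angles can be recovered line by line. On a meshed network, (1) has the form of the relaxed constraints in [1]. Our results then concern that model, and not the exact cycle constraints.

### B. DER Model

DER $j$ has a rating $P_j>0$, a *ramp time* $\underline\tau_j$, and a *duration* $\overline\tau_j$. At every slot,

$$|g_j[k]|\le P_j,\qquad |g_j[k]-g_j[k-1]|\le \frac{P_j}{\underline\tau_j},\qquad \Big|\sum_{k'\le k}g_j[k']\Big|\le P_j\overline\tau_j. \tag{2}$$

We assume that $1/2\le\underline\tau_j\le\overline\tau_j\le K$. The value $\underline\tau_j=1/2$ removes the ramp limit, and $\overline\tau_j=K$ removes the energy limit.

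We call $[\underline\tau_j,\overline\tau_j]$ the *band* of DER $j$. It contains the time scales on which the DER can use its full rating. The *band number* $\nu$ is the largest number of pairwise disjoint bands. Since bands are intervals, $\nu$ is also the smallest number of points that meet every band.

The band number is small for common fleets. If each DER lacks either the ramp limit or the energy limit, then the points $1/2$ and $K$ meet every band, so $\nu\le2$. If we add any number of DERs that ramp within ten minutes and last at least ten minutes, then $\nu\le3$.

### C. Cyber Layer Model

The value $d[k]$ is revealed at the ports at the start of slot $k$. As in [1], we assume that communication is much faster than the signal updates. Specifically, $d[k]$ reaches every local controller before the set-points of slot $k$ are applied. No forecast or statistical model of the signal is used.

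## III. Problem Statement

We call the elements of $\mathcal R=\mathcal D\cup\mathcal E$ *resources*, and collect $g$ and $f$ in a *schedule* $x[k]\in\mathbb R^{\mathcal R}$. The balance equation in (1) then has the form $Ax[k]=d[k]$. For a line we set $\underline\tau_e=1/2$ and $\overline\tau_e=2K$, so that (2) reduces to its flow limit. Lines are not counted in $\nu$.

Let $Z$ be the one-slot delay on $\mathbb R^K$, and let $\Delta=I-Z$. Thus $\Delta^{-1}$ is the running sum. Define

$$U_{r,1}=P_r/\underline\tau_r,\qquad U_{r,0}=P_r,\qquad U_{r,-1}=P_r\overline\tau_r,$$

$$\|x\|_*=\max_{r\in\mathcal R}\ \max_{a\in\{-1,0,1\}}\ \frac{\|\Delta^a x_r\|_\infty}{U_{r,a}}. \tag{3}$$

A schedule respects all limits if and only if $\|x\|_*\le1$. A signal $d$ is *trackable* if $d=Ax^\star$ for such a schedule $x^\star$. This schedule may depend on the entire signal.

A *causal law* maps every signal $d$ to a schedule $x$ with $Ax=d$, so that $x[k]$ depends only on $d[1],\dots,d[k]$. Its *ratio* is

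$$\alpha=\sup\{\|x\|_*:\ d\text{ is trackable}\}. \tag{4}$$

After rescaling, a law with ratio $\alpha$ follows $d/\alpha$ exactly and within the original limits, for every trackable $d$. Our problem is to find causal laws with a small ratio. Following [4], we call the smallest ratio the price of causality.

## IV. A Family of Linear Control Laws

Fixed participation factors do not suffice, since they send sustained requests to short-duration batteries or sudden requests to slow generators. We therefore use different factors on different time scales.

### A. Filter Bank

Let $S=\lfloor\log_2K\rfloor$. For $s=0,\dots,S$, define

$$B_s=2^{-s}\sum_{k=0}^{2^s-1}Z^k,\qquad \Psi_s=3B_s^2-2B_s^3, \tag{5}$$

and set $\Psi_{S+1}=0$. Since $\Psi_0=I$, the causal filters $\Psi_s-\Psi_{s+1}$ sum to the identity.

### B. Control Laws for DERs and Line Flows

A *routing family* $X$ consists of matrices $X_0,\dots,X_S\in\mathbb R^{\mathcal R\times\mathcal N}$ such that

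$$AX_s\chi_p=\chi_p\qquad\text{for every port }p\text{ and every }s. \tag{6}$$

It defines the causal LTI law

$$x=\sum_{s=0}^{S}X_s\,(\Psi_s-\Psi_{s+1})\,d. \tag{7}$$

By (6), $Ax=d$. Each DER stores $q(S+1)$ coefficients and computes its own set-point, with no online optimization. The columns of $X_s$ at buses other than ports do not affect (7), and serve only to certify its ratio.

### C. Design of the Coefficients

Let $\underline s_r=\lfloor\log_2\max\{1,\underline\tau_r\}\rfloor$, and define $\overline s_r$ from $\overline\tau_r$ in the same way. The capacity of resource $r$ at scale $s$ is

$$c_r(s)=P_r\min\{2^{s-\underline s_r},\,1,\,2^{\overline s_r-s}\},\qquad 0\le s\le S+1. \tag{8}$$

For a line, $c_e(s)=P_e$ at all these scales. Let $T_s=X_sA$ and $J_s=T_s-T_{s-1}$, with $T_{-1}=T_{S+1}=0$. The *load* of resource $r$ is

$$\lambda_r(X)=\sum_{i\in\mathcal R}\left(\frac{c_i(\underline s_i)}{c_r(\underline s_i)}\,|T_{\underline s_i}(r,i)|+\sum_{s=0}^{S+1}\frac{c_i(s)}{c_r(s)}\,|J_s(r,i)|\right). \tag{9}$$

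The following result shows that the loads control the ratio.

**Proposition 1.** *For every routing family $X$, the law (7) has ratio at most $80\max_r\lambda_r(X)$.*

We thus select the coefficients, once per contract, by solving

$$\mathbf{D}:\quad \min_X\ \max_{r\in\mathcal R}\lambda_r(X)\qquad\text{subject to (6)}.$$

Problem $\mathbf D$ can be written as a linear program whose numbers of variables and constraints are polynomial in $|\mathcal R|$ and $\log K$.

## V. Performance of the Control Laws

The following theorem is our main result.

**Theorem 1.** *There is an absolute constant $C$ with the following property. For every microgrid as in Section II, with $q$ ports and band number $\nu$, the law (7) defined by an optimal solution of $\mathbf D$ has ratio at most*

$$C\,\nu\log_2(2q).$$

In particular, the ratio is $O(\log 2q)$ when each DER lacks either the ramp limit or the energy limit. If such a microgrid has one tie-line and predictable loads, the ratio is bounded by a constant, for any number and placement of DERs. The constant $C$ from our proof is large, and we have not optimized it. For a given microgrid, Proposition 1 provides a computable bound.

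Theorem 1 also bears on the computation of the regulation offer, which is left aside in [1]. Let $\mathcal U\ne\{0\}$ be a nonempty compact set containing the signals allowed per unit of offered capacity. Let $\mu_{\rm clair}$ be the supremum of all $\mu\ge0$ such that every signal in $\mu\,\mathcal U$ is trackable. Let $\mu_{\rm causal}$ be the corresponding supremum when one causal law must serve all these signals within the limits. Finally, let $\mu_{\rm lin}=1/\max_{d\in\mathcal U}\|x\|_*$, where $x$ is produced by the law of Theorem 1.

**Corollary 1.** *Under the assumptions of Theorem 1,*

$$\mu_{\rm lin}\le\mu_{\rm causal}\le\mu_{\rm clair}\le C\nu\log_2(2q)\,\mu_{\rm lin}.$$

*If $\mathcal U$ is a polytope given by inequalities, then $\mu_{\rm lin}$ is obtained from $6K|\mathcal R|$ linear programs over $\mathcal U$.*

The law itself does not depend on $\mathcal U$. Hence, the guarantee holds without retuning when the ISO changes the specification of its signal.

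## VI. Fundamental Limits

We now show that neither parameter can be removed from Theorem 1. All the networks below are radial, so cycle constraints play no role.

**Theorem 2.** *Let $L,\nu\ge1$ be integers. Among the microgrids of Section II, there exist:*

1. *a path with $2^L+1$ ports, band number one, and no energy limits, on which every causal law has ratio at least $L/2$;*
2. *a single bus with one port and band number $\nu$, on which every causal law has ratio at least $\nu/2$;*
3. *a path with $2^L+1$ ports and band number $\nu$, on which every causal LTI law has ratio at least $\nu L/2$.*

These examples use long contracts and widely separated time scales. Together with Theorem 1, they give the following result.

**Corollary 2.** *Consider the microgrids of Section II with at most $q$ ports and band number at most $\nu$, over all contract lengths. The worst-case ratio of the best causal LTI law is $\Theta(\nu\log2q)$. The worst-case price of causality lies between $\Omega(\nu+\log q)$ and $O(\nu\log2q)$.*

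Thus, the worst-case price of causality is $\Theta(\log2q)$ for fleets of energy-limited batteries and ramp-limited generators. It is $\Theta(\nu)$ for general fleets behind a bounded number of ports.

## VII. Conclusion

We studied frequency regulation with ramp- and energy-limited DERs in lossless flow networks with constant symmetric limits. A bank of causal filters, with coefficients computed by a linear program, is within $O(\nu\log2q)$ of clairvoyant scheduling. This order is optimal in the worst case among LTI laws, and among all causal laws when one of the two parameters is bounded. It remains open whether nonlinear laws can attain $O(\nu+\log q)$. Exact cycle constraints and conversion losses are further directions.

## Appendix

Throughout, $O(\cdot)$ hides absolute constants only.

### Proof of Proposition 1

We first bound the filters. All of them commute, and $\|\cdot\|$ denotes the operator norm induced by $\|\cdot\|_\infty$ on $\mathbb R^K$.

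**Lemma 1.** *For $0\le s\le S+1$ and $m\in\{0,1,2\}$,*

$$\|\Delta^m\Psi_s\|\le20\cdot2^{-ms},\qquad \|\Delta^{-m}(\Psi_s-I)\|\le20\cdot2^{ms}.$$

*Proof.* Let $s\le S$. We have $\|B_s\|\le1$, and $\Delta B_s=2^{-s}(I-Z^{2^s})$ gives $\|\Delta B_s\|\le2^{1-s}$. Since $\Delta^{-1}(I-Z^k)=I+\dots+Z^{k-1}$, we also have $\|\Delta^{-1}(I-B_s)\|\le2^{s-1}$. Both claims now follow from

$$\Psi_s=B_s^2(3I-2B_s),\qquad I-\Psi_s=(I-B_s)^2(I+2B_s).$$

For $s=S+1$, use $\Psi_s=0$ and $\|\Delta^{-1}\|=K\le2^{S+1}$. ∎

Let $d=Ax^\star$ with $\|x^\star\|_*\le1$. Summation by parts in (7) gives

$$x_r=\sum_{i\in\mathcal R}G_{ri}\,x_i^\star,\qquad G_{ri}=\sum_{s=0}^{S+1}J_s(r,i)\,\Psi_s.$$

Fix $r$ and $i$, omit them from the notation, and let $\sigma=\underline s_i$. Since $\sum_sJ_s=0$ and $\sum_{s\le\sigma}J_s=T_\sigma$, we have three expressions for $G$:

$$G=\sum_sJ_s\Psi_s=T_\sigma I+\sum_{s\le\sigma}J_s(\Psi_s-I)+\sum_{s>\sigma}J_s\Psi_s=\sum_sJ_s(\Psi_s-I). \tag{10}$$

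To bound $\Delta^aGx_i^\star$, we use the first for $a=1$, the second for $a=0$, and the third for $a=-1$.

Let $b(s)=1$ for $s<\underline s_i$, $b(s)=-1$ for $s>\overline s_i$, and $b(s)=0$ otherwise. Rounding changes ramp times and durations by a factor of at most two. Hence, by (8),

$$2^{b(s)s}\,U_{i,b(s)}\le2c_i(s),\qquad 2^{as}\,U_{r,a}\ge c_r(s)/2. \tag{11}$$

In the selected expression, $\Psi_s$ occurs only when $a\ge b(s)$, and $\Psi_s-I$ occurs only when $a\le b(s)$. Let $\widetilde\Psi_s$ be the one that occurs, and write $b=b(s)$. By Lemma 1 and (11),

$$\|\Delta^a\widetilde\Psi_sx_i^\star\|_\infty\le\|\Delta^{a-b}\widetilde\Psi_s\|\,U_{i,b}\le40\cdot2^{-as}c_i(s)\le80\,\frac{c_i(s)}{c_r(s)}\,U_{r,a}.$$

For the term $T_\sigma I$, we use $\|x_i^\star\|_\infty\le c_i(\sigma)$ and $U_{r,0}\ge c_r(\sigma)$. Summing over $s$ and $i$ gives $\|\Delta^ax_r\|_\infty\le80\lambda_r(X)U_{r,a}$. ∎

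### Proof of Theorem 1

Let $H_q=\sum_{i=1}^q1/i\le\log_2(2q)$. By Proposition 1, it suffices to show that the optimal value $\lambda^\star$ of $\mathbf D$ is $O(\nu H_q)$. We need five steps.

**Step 1: Reduction to stretch.** Fix weights $W_r>0$, and define

$$z_r(s)=\frac{W_r}{c_r(s)},\qquad \|y\|_s=\sum_{r\in\mathcal R}z_r(s)|y_r|\quad(y\in\mathbb R^{\mathcal R}).$$

Both quantities change by a factor of at most two when $s$ changes by one. Exchanging the sums in (9) gives $\sum_rW_r\lambda_r(X)=\sum_iW_i\,\mathrm{str}_i(X)$, where the *stretch* of resource $i$ is

$$\mathrm{str}_i(X)=\frac{\|T_{\underline s_i}(\cdot,i)\|_{\underline s_i}}{z_i(\underline s_i)}+\sum_{s=0}^{S+1}\frac{\|J_s(\cdot,i)\|_s}{z_i(s)}. \tag{12}$$

For any such weights, we will construct a random routing family with

$$\mathbb E\,\mathrm{str}_i(X)=O(\nu H_q)\qquad\forall i\in\mathcal R. \tag{13}$$

This suffices. Indeed, the vectors that dominate $(\lambda_r(X))_r$ for some routing family form a convex set that is disjoint from $(-\infty,\lambda^\star)^{\mathcal R}$. By separation, there is a nonzero $W'\ge0$ with $\sum_rW'_r\lambda_r(X)\ge\lambda^\star\sum_rW'_r$ for all $X$. Applying (13) to $W_r=W'_r+\delta$ and letting $\delta\downarrow0$ gives $\lambda^\star=O(\nu H_q)$.

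**Step 2: Serving one port.** For a line, $z_e(s)$ does not depend on $s$, and we take it as the length of the line. Let $\rho$ be the resulting shortest-path metric, and fix one shortest path between each pair of buses. Define

$$D_s(v)=\min_{j\in\mathcal D}\{\rho(v,v_j)+z_j(s)\}. \tag{14}$$

Then $|D_s(v)-D_s(w)|\le\rho(v,w)$ and $D_{s-1}(v)\le2D_s(v)$.

The rounding in Section IV-C is monotone. Hence, we can mark at most $\nu$ integers in $[0,S]$ so that every interval $[\underline s_j,\overline s_j]$, $j\in\mathcal D$, contains a mark. The function $z_j$ is nonincreasing before this mark and nondecreasing after it. Each of its nonempty sublevel sets is therefore an interval containing a mark. It follows that, for all $v$ and $t$,

$$\{0\le s\le S:\ D_s(v)\le t\}\ \text{ is a union of at most }\nu\text{ intervals}. \tag{15}$$

From now on, sequences of vectors indexed by $0\le s\le S$ are extended by zero at $s=-1$ and $s=S+1$.

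**Lemma 2.** *For every port $p$, there are vectors $Q_p(0),\dots,Q_p(S)\in\mathbb R^{\mathcal R}$ with $AQ_p(s)=\chi_p$ and $\|Q_p(s)\|_s\le4D_s(p)$, such that, for all $t>0$ and $b\in\{-1,0,1\}$,*

$$\sum_{\substack{0\le s\le S+1\\ D_s(p)\le t2^{bs}}}\frac{\|Q_p(s)-Q_p(s-1)\|_s}{t2^{bs}}=O(\nu). \tag{16}$$

*Proof.* For $0\le s\le S$, let

$$F_j(s)=\big\lceil\log_2\max\{\rho(p,v_j),z_j(s)\}\big\rceil,\qquad F(s)=\min_jF_j(s).$$

These functions are integer-valued, with increments in $\{-1,0,1\}$, and

$$D_s(p)/2\le2^{F(s)}\le2D_s(p). \tag{17}$$

For each $s$, we will select a DER $j(s)$ with $F_{j(s)}(s)=F(s)$. Let $Q_p(s)$ be one unit of output of this DER, carried to $p$ along the fixed path. Then $\|Q_p(s)\|_s\le2\cdot2^{F(s)}\le4D_s(p)$, and consequently

$$\|Q_p(s)-Q_p(s-1)\|_s\le20D_s(p). \tag{18}$$

The marks divide $\{0,\dots,S\}$ into at most $\nu+1$ intervals, on each of which every $F_j$ is monotone. On one such interval, let $F^\uparrow$ be the minimum of the nondecreasing $F_j$, and $F^\downarrow$ the minimum of the others, with $\min\emptyset=\infty$. The set where $F^\uparrow\le F^\downarrow$ is an initial segment. Splitting there, we obtain at most $4\nu$ *pieces*, on each of which $F=F^\uparrow$ or $F=F^\downarrow$.

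Call $s$ a *corner* if it is an endpoint of its piece, or if the increments of $F$ on its two sides differ. Consider two consecutive corners of a piece with $F=F^\uparrow$. Between them, $F$ has slope zero or one.

- If the slope is zero, a nondecreasing $F_j$ that attains $F$ at the right corner attains it throughout.
- If the slope is one, any $F_j$ that attains $F$ at the left corner attains it throughout, since its increments are at most one.

The case $F=F^\downarrow$ is the mirror image. Hence, we can select the DERs so that $j(s)\ne j(s-1)$ only at corners.

On a piece, the increments of $F(s)-bs$ lie in a set of two consecutive integers, so this function is monotone. Each of its level sets in the piece is an interval, and only the endpoints of that interval can be corners. Thus, for every integer $n$, at most $8\nu$ corners satisfy $F(s)-bs=n$.

By (17) and (18), such a corner appears in (16) only if $2^n\le2t$, and it then contributes at most $40\cdot2^n/t$. Summing over $n$ gives at most $1280\nu$. The index $s=S+1$ adds at most $20$. ∎

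**Step 3: The random routing family.** Order the ports uniformly at random, and let $o$ be the first. Independently, draw $\omega$ uniformly from $[0,1)$, and set $R_l=2^{l+\omega}$ for $l\in\mathbb Z$.

The *center* $p_l(v)$ of bus $v$ at level $l$ is the first port in the order that lies within distance $R_l$ of $v$. If there is none, we write $p_l(v)=\bot$. For large $l$, the center is $o$. For very negative $l$, it is $v$ if $v$ is a port, and $\bot$ otherwise. Consecutive centers that are ports are at distance at most $R_{l-1}+R_l=1.5R_l$.

Let $\Pi(p,p')$ be the unit flow from $p'$ to $p$ along the fixed path, so that $A\Pi(p,p')=\chi_p-\chi_{p'}$. Set $Q_\bot=0$ and $\Pi(\bot,\cdot)=0$.

Fix $v$, and write $p_l=p_l(v)$. We call level $l$ *supplied* at scale $s$ if $p_l\ne\bot$ and $D_s(p_l)\le3R_l$. Define

$$Y^v_l(s)=\begin{cases}Q_{p_{l-1}}(s)-Q_{p_l}(s),&\text{if level }l\text{ is supplied at scale }s,\\ \Pi(p_{l-1},p_l),&\text{otherwise,}\end{cases} \tag{19}$$

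$$X_s\chi_v=Q_o(s)+\sum_{l\in\mathbb Z}Y^v_l(s). \tag{20}$$

In words, each transfer between centers uses nearby DERs when they are cheap enough, and the lines otherwise.

Call level $l$ *active* if $p_{l-1}\ne p_l$. There are finitely many active levels, and the other terms of (20) vanish. If $v$ is a port, then $AY^v_l(s)=\chi_{p_{l-1}}-\chi_{p_l}$ for every $l$. The sum telescopes, which proves (6).

**Step 4: Stretch of a line.** We first show that

$$\sum_{s=0}^{S+1}\|Y^v_l(s)-Y^v_l(s-1)\|_s=O(\nu R_l). \tag{21}$$

When level $l$ is supplied, each port $p$ appearing in (19) satisfies $D_s(p)\le4.5R_l$. Hence $\|Y_l^v(s)\|_s=O(R_l)$ in both cases of (19), and each term of (21) is $O(R_l)$.

By (15), the case in (19) changes at no more than $2\nu$ scales. These scales, together with $s=0$ and $s=S+1$, contribute $O(\nu R_l)$. At any other scale, the term vanishes if the level is not supplied. If it is supplied, the term is bounded by the changes of $Q_{p_{l-1}}$ and $Q_{p_l}$. Lemma 2, with $b=0$ and $t=4.5R_l$, bounds their total by $O(\nu R_l)$. This proves (21).

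Now consider a line $e=(v,w)$. Its column in $T_s$ is $\pm(X_s\chi_v-X_s\chi_w)$. Since $\underline s_e=0$, the first term in (12) equals the term $s=0$ of the sum. Moreover, $Y^v_l=Y^w_l$ whenever $v$ and $w$ have the same centers at levels $l-1$ and $l$. Therefore, (21) gives

$$z_e\,\mathrm{str}_e(X)\le O(\nu)\sum_lR_l\,\mathbf 1\{p_l(v)\ne p_l(w)\}. \tag{22}$$

We bound the expectation as in [14], [15]. Let $\pi(R)$ be the probability that the centers of $v$ and $w$ differ when the radius is $R$. This happens exactly when the first port in the union of the two balls lies in only one of them.

List the ports by increasing distance from $\{v,w\}$. The $i$th port lies in exactly one ball for an interval of radii of length at most $\rho(v,w)$. For these radii, the union contains at least $i$ ports, so this port is first with probability at most $1/i$. Hence,

$$\mathbb E\sum_lR_l\,\mathbf 1\{p_l(v)\ne p_l(w)\}=\frac1{\ln2}\int_0^\infty\pi(R)\,dR\le\frac{H_q\,\rho(v,w)}{\ln2}.$$

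Since $\rho(v,w)\le z_e$, this proves (13) for lines.

**Step 5: Stretch of a DER.** Let $j\in\mathcal D$ and $v=v_j$. The column of $j$ in $T_s$ is $X_s\chi_v$, and $D_s(v)\le z_j(s)$.

Let $N$ be the number of distinct ports among the centers of $v$. A center precedes all other ports that are at most as far from $v$. Thus the $i$th nearest port is a center with probability at most $1/i$, and $\mathbb EN\le H_q$. A center that has been replaced never returns, so there are at most $N$ active levels.

If level $l$ is supplied at scale $s$, then so is level $l+1$, because

$$D_s(p_{l+1})\le3R_l+R_l+R_{l+1}=3R_{l+1}.$$

Let $l(s)$ be the highest active level that is not supplied at scale $s$, with $l(s)=-\infty$ if there is none. In the latter case, (20) telescopes to $Q_v(s)$ if $v$ is a port, and to zero otherwise. If $l(s)$ is finite, then

$$X_s\chi_v=Q_p(s)+\sum_{l\le l(s)}\Pi(p_{l-1},p_l),\qquad p=p_{l(s)}. \tag{23}$$

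Here $D_s(v)\ge D_s(p)-R_{l(s)}>2R_{l(s)}$. It follows that $D_s(p)\le1.5z_j(s)$, and that the paths in (23) have total length at most $3R_{l(s)}\le1.5z_j(s)$. In all cases, $\|X_s\chi_v\|_s\le7.5z_j(s)$, so each term of (12) is $O(1)$.

By (15), each active level changes status at most $2\nu$ times. Hence, $l(s)\ne l(s-1)$ for at most $2\nu N$ scales. These scales, the scales $0$ and $S+1$, and the first term of (12) contribute $O(\nu N)$.

At any other scale, the paths in (23) cancel. Then $J_s(\cdot,j)$ is either zero or equal to $Q_p(s)-Q_p(s-1)$, where $p$ is a center of $v$ with $D_s(p)\le1.5z_j(s)$. By (8), $1.5z_j(s)$ agrees at each scale with one of three fixed functions of the form $t2^{bs}$. Applying Lemma 2 to each center and each of these functions bounds the remaining contribution by $O(\nu N)$.

Taking expectations proves (13) for DERs, and with it the theorem. ∎

### Proof of Corollary 1

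By linearity, the law serves $\mu_{\rm lin}\,\mathcal U$ within the limits, which gives the first inequality. The second follows from the definitions. If every signal in $\mu\,\mathcal U$ is trackable, Theorem 1 gives $\mu/\mu_{\rm lin}\le C\nu\log_2(2q)$. Finally, by (3) and (7), $\|x\|_*$ is the maximum of $6K|\mathcal R|$ linear functions of $d$. ∎

### Proof of Theorem 2

Parts 1 and 3 use a path with buses $0,\dots,2^L$, all of which are ports, so that $q=2^L+1$. Line $e$ runs from bus $e-1$ to bus $e$ and has limit one. Let $g_v$ denote the total output at bus $v$. The balance equation is $Mf=g-d$, where $(Mf)_v=f_{v+1}-f_v$ and $f_0=f_q=0$.

The *rank* of bus $v$ is the largest $l\le L+1$ such that $2^{l-1}$ divides $v$. An *$l$-block* consists of the $2^l$ lines between consecutive multiples of $2^l$. Its interior buses have rank at most $l$. For $1\le l\le L$, an *$l$-pattern* is a vector $\xi\in\{-1,1\}^{\mathcal E}$ that takes opposite constant values on the two halves of each $l$-block. The entries of $M\xi$ have magnitude at most two, and vanish at buses of rank below $l$.

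**Part 1.** Let $\Lambda=8Lq$, $\tau_l=\Lambda^{L+1-l}$, and $K=L\tau_1$. Each bus of rank $l$ has one DER with rating $2L$ and band $[L\tau_l,K]$, and hence ramp limit $2/\tau_l$. All bands contain $K$.

Set $k_l=\tau_1+\dots+\tau_l$ for $0\le l\le L$. We consider signals that increase by $M\xi_l$ at slot $k_l$, for $l=1,\dots,L$, and are otherwise constant, where $\xi_l$ is an $l$-pattern.

Each such signal is trackable. At slot $k_{l-1}+t$, with $0\le t<\tau_l$, take $f=(t/\tau_l)\xi_l$ and $g=d+Mf$. From slot $k_L$ on, take $f=0$. Between $k_{l-1}$ and $k_l$, the outputs change by $M\xi_l/\tau_l$ per slot, which respects all limits.

Consider a causal law with ratio $\alpha\le L$. The interval $[k_l-1,k_L]$ has length at most $2\tau_l/\Lambda$. Between any two of its slots, the DERs of rank at most $l$ change their outputs by at most $4\alpha q/\Lambda\le1/2$ in total.

We select the patterns inductively so that, at slot $k_l$, every $l$-block contains lines $e,e'$ with $f_e-f_{e'}\ge l$. For $l=0$, take $e=e'$.

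For the inductive step, consider an $l$-block, and let $(e_1,e_1')$ and $(e_2,e_2')$ be the pairs found in its halves. Up to sign, the difference of two flows is the sum of $g-d$ over the buses between the lines. The signal is constant from $k_{l-1}$ to $k_l-1$, so both differences are at least $l-3/2$ at slot $k_l-1$. At that slot,

$$(f_{e_1}-f_{e_2'})+(f_{e_2}-f_{e_1'})\ge2(l-3/2).$$

After exchanging the halves if necessary, $f_{e_1}-f_{e_2'}\ge l-3/2$. By causality, these flows do not depend on $\xi_l$. Choose $\xi_l=-1$ on the half containing $e_1$, and $+1$ on the other.

At slot $k_l$, we have $M(\Delta f+\xi_l)=\Delta g$. Hence $f_{e_1}-f_{e_2'}$ increases by at least $2-1/2$, which completes the induction. At slot $k_L$, some line carries at least $L/2$ in magnitude, so $\alpha\ge L/2$.

**Part 2.** Let $\Lambda=212\nu^2$, $\tau_m=\Lambda^{\nu+1-m}$, and $K=\Lambda\tau_1$. The single bus has DERs $0,\dots,\nu$, all with rating one. DER $0$ has band $[1/2,K]$, and DER $m\ge1$ has band $[\tau_m,3\tau_m]$. The band number is $\nu$.

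Consider a causal law with ratio $\alpha\le\nu$, and let $k_0=0$. In stage $m=1,\dots,\nu$, we hold $d=m-1$ until the first slot after $k_{m-1}+\tau_m$ at which $g_m\le1/4$. We call the next slot $k_m$, and set $d[k_m]=m$. If $g_m>1/4$ throughout the $24\nu\tau_m$ slots after $k_{m-1}+\tau_m$, we abort the construction.

Stage $m$ takes at most $26\nu\tau_m$ slots. The time from $k_m-1$ to the end of the construction is therefore at most

$$1+52\nu\tau_m/\Lambda\le\tau_m/(4\nu). \tag{24}$$

Whether or not we abort, the signal extends to a trackable one. For each completed stage, raise $g^\star_m$ linearly to one during the $\tau_m$ slots ending at $k_m$. DER $0$ absorbs this output before $k_m$, and these intervals are disjoint. Hold $g_m^\star=1$ until the construction ends. Then lower it to zero over $\tau_m$ slots, and define the rest of $d$ as the total output. By (24), DER $m$ uses energy at most $3\tau_m$.

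The ratio bound therefore applies, and the sum of $g_m$ over any interval is at most $6\alpha\tau_m\le6\nu\tau_m$. This rules out an abort. By (24) and the ramp bound, $g_m[k_\nu]\le1/4+\alpha/(4\nu)\le1/2$ for every $m\ge1$. Since $d[k_\nu]=\nu$, we obtain $\alpha\ge g_0[k_\nu]\ge\nu/2$.

**Part 3.** Let $\Lambda=16\nu^2Lq$. For $1\le m\le\nu$ and $1\le l\le L+1$, set

$$\tau_{m,l}=\Lambda^{4(m(L+1)+1-l)},\qquad K=2\Lambda\tau_{\nu,1}.$$

Any two of the times $\tau_{m,l}$ differ by a factor of at least $\Lambda^4$. Each bus of rank $l$ has one DER of each *class* $m$, with rating $2\Lambda$ and band $[\Lambda\tau_{m,l},\Lambda\tau_{m,1}]$. Its ramp limit is $2/\tau_{m,l}$, and its energy limit is $2\Lambda^2\tau_{m,1}$. Bands of the same class intersect, and bands of different classes do not, so the band number is $\nu$.

Consider a causal LTI law with ratio $\alpha\le\nu L$. For each $l\le L$, fix an $l$-pattern $\xi_l$. The step signal $d[k]=-M\xi_l$, $k\ge1$, is trackable with $f=\xi_l$ and $g=0$. Let $f^l,g^l$ be the response of the law to it, and put $\eta[k]=2^{-L}\xi_l^{\mathrm T}f^l[k]$. Then $|\eta[k]|\le\alpha$.

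Since $\xi_l$ sums to zero on each $l$-block, we can write $\xi_l=M^{\mathrm T}\phi$, where $\|\phi\|_\infty\le2^L$ and $\phi$ vanishes at buses of rank above $l$. The balance equation gives

$$\eta[k]=1+2^{-L}\phi^{\mathrm T}g^l[k]. \tag{25}$$

Fix a class $m$, and write $\tau=\tau_{m,l}$. We show that $\eta$ falls by at least $1/2$ within $(\tau/\Lambda,\Lambda\tau]$.

First, average (25) over the slots in $(\tau/\Lambda,2\tau/\Lambda]$. A DER of rank at most $l$ and class at least $m$ has output of magnitude at most $4\alpha/\Lambda$ there, by its ramp limit. A DER of class below $m$ has average output of magnitude at most $4\alpha\Lambda^3\tau_{m-1,1}/\tau\le4\alpha/\Lambda$, by its energy limit. There are $\nu q$ DERs, so some slot $k'$ in this window has $\eta[k']\ge3/4$.

Next, let $w[k]$ rise from zero with slope $1/\tau$ for $\Lambda\tau$ slots, and then return to zero at the same rate. Its maximum is $\Lambda$ and its sum is $\Lambda^2\tau$. Hence, class $m$ can track the signal $-w[k]M\xi_l$ with zero flows. By linearity and time invariance, the law responds at slot $\Lambda\tau$ with the flow $\tau^{-1}\sum_{k\le\Lambda\tau}f^l[k]$. Therefore $\sum_{k\le\Lambda\tau}\eta[k]\le\alpha\tau$. Since $\eta\ge-\alpha$, some slot $k''\in(\tau,\Lambda\tau]$ has $\eta[k'']\le2\alpha/(\Lambda-1)\le1/4$.

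Write $k'_{m,l}$ and $k''_{m,l}$ for these slots. The average of $|f^l_e[k''_{m,l}]-f^l_e[k'_{m,l}]|$ over the lines is at least $1/2$. Consequently, some line $e$ satisfies

$$\sum_{m=1}^{\nu}\sum_{l=1}^{L}\big|f^l_e[k''_{m,l}]-f^l_e[k'_{m,l}]\big|\ge\frac{\nu L}2. \tag{26}$$

The intervals $(k'_{m,l},k''_{m,l}]$ are pairwise disjoint. Set $d[k]=\pm M\xi_l$ for $K-k''_{m,l}<k\le K-k'_{m,l}$, and $d[k]=0$ elsewhere. This signal is trackable using the lines alone. With a suitable sign on each interval, the flow that the law assigns to line $e$ at slot $K$ equals the left side of (26). Thus $\alpha\ge\nu L/2$. ∎

Corollary 2 follows from Theorems 1 and 2, with $L=\lfloor\log_2(q-1)\rfloor$ when $q\ge3$. When $q\le2$, Part 2 gives both lower bounds.
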